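# Generic Actuator and Sensor Counts for Linear Negative Imaginary Systems with Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many colocated actuator–sensor pairs are needed to stabilize a switched negative imaginary (NI) plant under arbitrary switching. The plant has $N$ linear modes, $n$ states and a common positive definite quadratic storage function. We first prove a dichotomy. Either every unswitched output strictly negative imaginary (OSNI) controller satisfying the usual observability and DC gain assumptions stabilizes the plant, or no controller with a continuous, mode-independent output map does, even with access to the state and the mode. We then consider lossless plants for which no convex combination of the state matrices is singular, which is necessary for the first alternative. With at least $\min\{N,n-1\}$ pairs, almost every such plant is of the first kind. With fewer pairs, a nonempty open set of them is of the second kind. In contrast, exact velocity feedback through one pair stabilizes almost every such plant. A four-state example illustrates the results.

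## 1. Introduction

Negative imaginary (NI) systems theory describes plants such as flexible structures with colocated force actuators and position sensors; see Lanzon and Petersen (2008), Petersen and Lanzon (2010) and Xiong et al. (2010). One of its attractions is that such plants can be damped without measuring velocity. For a time-invariant linear plant, this costs no additional hardware. A generic undamped structure of any order is observable from one sensor, so one colocated pair suffices for either position or velocity feedback.

The theory was carried over to nonlinear systems by Ghallab et al. (2018) and to switched systems by Shi et al. (2023). In the latter paper, the modes share a state and an output map. When they also share a storage function, every switching sequence is allowed. We ask whether one pair is still enough in this setting and, if not, whether a controller outside the NI class could do better.

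Several lines of work bear on this question. Invariance principles are available under dwell time conditions (Hespanha, 2004; Bacciotti and Mazzi, 2005). Without dwell time, Balde et al. (2012) showed that stability of a pair of Hurwitz matrices with a common weak quadratic Lyapunov function is equivalent to observability of a bilinear system. For larger families, the stability test is NP-hard (Gurvits and Olshevsky, 2009). The dependence of stabilizability on the information available to the controller is studied by Blanchini et al. (2007) and, in discrete time, by Alves Lima et al. (2026). Haimovich (2016) gives generic sufficient conditions for mode-dependent state feedback. To our knowledge, the number of actuators and sensors that a switched NI plant requires has not been determined.

The closest counting result is that of Gauthier and Kupka (1996): observability for all inputs is generic among nonlinear systems with more outputs than inputs (see also Balde and Jouan, 1998). Fast switching among $N$ modes acts like $N-1$ inputs, which suggests using $N$ sensors. We borrow their strategy of passing to analytic inputs and counting derivatives, but their theorem does not apply here. It perturbs within an infinite-dimensional class, whereas we can perturb only finitely many skew-symmetric matrices. We must also exclude motions with any constant output, not only zero output. Finally, unobservability on a short interval does not prevent stabilization, so a lower bound requires a motion that persists for all time.

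The present paper answers the question for linear modes with a common positive definite quadratic storage function. Theorem 1 shows that if one admissible OSNI controller fails, then so does every controller with a continuous, mode-independent output map. The main result, Theorem 2, concerns lossless plants whose state matrices have no singular convex combination. It shows that almost all of them can be stabilized in this way exactly when the number $p$ of pairs satisfies
$$p\ge \min\{N,\,n-1\}.$$
Theorem 3 shows that $p=1$ generically suffices for the same plants if the exact velocity is fed back. Thus, under switching, giving up the velocity measurement has a cost that grows with the number of modes. We also find that the asymptotic stability result of Shi et al. (2023) needs an additional hypothesis when the switching rate is unbounded.

Section 2 collects definitions. Section 3 proves the dichotomy and a local version for nonlinear plants. Section 4 counts the pairs. Section 5 works through an example, and Section 6 concludes.

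**Notation:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $j$ is the imaginary unit, and a bar marks a constant value. $\mathcal S$ is the space of real skew-symmetric $n\times n$ matrices. $\mathbf 1$ is the vector of ones, and $\Delta=\{\lambda\in\mathbb R^N:\lambda_i\ge0,\ \mathbf 1^T\lambda=1\}$. For matrices or vectors $A_1,\dots,A_N$ and $\lambda\in\mathbb R^N$, we write $A(\lambda)=\sum_i\lambda_iA_i$. $\Pi_E$ is the orthogonal projection onto a subspace $E$.

## 2. Preliminaries

Consider the switched system
$$\dot x=f_\sigma(x,u),\qquad y=h(x), \tag{1}$$
where $x\in\mathbb R^n$, $u,y\in\mathbb R^p$, the $f_i$ are locally Lipschitz and $h$ is $C^1$. A switching signal $\sigma:[0,\infty)\to\{1,\dots,N\}$ is right continuous and has finitely many jumps on each bounded interval.

**Definition 1** (Shi et al., 2023). The system (1) is *switched NI with common storage function* $V$ if $V$ is $C^1$ and positive semidefinite, and $\dot V\le u^T\dot y$ in every mode. It is *OSNI* if $\dot V\le u^T\dot y-\epsilon\|\dot y\|^2$ for some $\epsilon>0$.

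Shi et al. (2023) also allow mode-dependent storage functions that do not increase at a switch. If all switches are permitted, these functions coincide.

Closed loops will have the form $\dot\chi=F_\sigma(t,\chi)$ with continuous $F_i$.

**Definition 2.** Such a system is *asymptotically stable under arbitrary switching* if for every $\varepsilon>0$ there is $\delta>0$ such that, for every $\sigma$, all solutions with $\|\chi(0)\|\le\delta$ satisfy $\|\chi(t)\|\le\varepsilon$ for $t\ge0$ and tend to zero. A controller that achieves this is said to *stabilize* the plant.

A *relaxed solution* of $\dot\chi=F_\sigma(\chi)$ is a solution on $[0,\infty)$ of $\dot\chi=\sum_i\lambda_i(t)F_i(\chi)$, where $\lambda$ is measurable with values in $\Delta$. The next lemma is standard; compare Balde et al. (2012).

**Lemma 1.** Suppose $W$ is $C^1$ and positive definite, and $\nabla W^TF_i\le0$ for all $i$. Suppose also that zero is the only relaxed solution along which $W$ is constant. Then $\dot\chi=F_\sigma(\chi)$ is asymptotically stable under arbitrary switching. If the $F_i$ are linear and $W$ is quadratic, the convergence is exponential, uniformly in $\sigma$.

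**Proof.** Let $\chi_k$ be solutions for signals $\sigma_k$, all contained in one compact set. Along a subsequence, $\chi_k$ converges locally uniformly, and the indicator vectors of $\sigma_k$ converge weak-$*$ to a function $\lambda$ with values in $\Delta$. Passing to the limit in the integral equation shows that the limit is a relaxed solution.

Lyapunov stability, uniformly in $\sigma$, follows from $\dot W\le 0$. For a bounded solution $\chi$, take $\chi_k=\chi(k+\cdot)$. Along the limit, $W$ equals $\lim_{t\to\infty}W(\chi(t))$. This number is therefore zero, and $\chi(t)\to0$.

In the linear case, suppose that for every $k$ some solution has $W(\chi_k(0))=1$ and $W(\chi_k(k))>1-1/k$. The limit then has $W\equiv1$, a contradiction. Hence, for some $k$, $W$ contracts by the factor $1-1/k$ over every interval of length $k$. ∎

## 3. Stabilizability of switched linear NI systems

In this section, we identify the obstruction to stabilization by OSNI controllers and show that it defeats a much larger class of controllers.

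Let $f_i=A_ix+B_iu$ and $h=Cx$, and let $V$ be quadratic and positive definite. Choose coordinates in which $V=\frac12\|x\|^2$. With $z=x-C^Tu$, the NI inequality reads
$$z^TA_iz+z^T(A_iC^T+B_i)u\le0\quad\text{for all }z,u.$$
This holds exactly when $B_i=-A_iC^T$ and $A_i+A_i^T\le0$. The plants under study are therefore
$$\dot x=A_\sigma(x-C^Tu),\qquad y=Cx,\qquad A_i=J_i-R_i, \tag{2}$$
with $J_i\in\mathcal S$ and $R_i=R_i^T\ge0$. Each mode has the Hamiltonian form of van der Schaft (2011). The plant is *lossless* if all $R_i=0$. Switching of $J_i$ with a fixed energy function is familiar from networks with ideal switches (Escobar et al., 1999).

**Definition 3.** A *hidden motion* of (2) is a relaxed solution of $\dot z=A_\sigma z$ for which $Cz$ is constant and $\|z\|$ is a nonzero constant.

We compare two classes of controllers. The first consists of unswitched, possibly nonlinear, OSNI systems
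$$\dot{\tilde x}=\tilde f(\tilde x,y),\qquad u=\tilde h(\tilde x), \tag{3}$$
with storage function $\tilde V$. The following assumptions are adapted from Shi et al. (2023).

**Assumption I:** If the output of (3) is constant on an interval, so is its state. If the output is zero there, so is the state.

**Assumption II:** If the state of (3) is constant on an interval, so is its input.

**Assumption III:** If $\tilde f(\tilde x,CC^T\bar u)=0$ and $\tilde h(\tilde x)=\bar u$, then $\bar u=0$.

We call (3) *admissible* if Assumptions I–III hold and
$$W(x,\tilde x)=\tfrac12\|x\|^2+\tilde V(\tilde x)-x^TC^T\tilde h(\tilde x)$$
is positive definite. One example is the integral resonant controller (Aphale et al., 2007)
$$\dot u=-u+\gamma y,\qquad \gamma>0,\quad \gamma\|C\|^2<1. \tag{4}$$
Indeed, $\tilde V=\|u\|^2/(2\gamma)$ gives $\dot{\tilde V}=y^T\dot u-\|\dot u\|^2/\gamma$ and $2W=\|x-C^Tu\|^2+u^T(\gamma^{-1}I-CC^T)u$.

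The second class consists of all controllers
$$\dot{\tilde x}=\tilde f_\sigma(t,\tilde x,x),\qquad u=\tilde h(t,\tilde x,x), \tag{5}$$
of any finite order, including zero, with continuous $\tilde f_i$ and $\tilde h$. They may use the time, the full plant state and the active mode. As in (1), the output map is common to all modes.

**Theorem 1.** For the plant (2), the following statements are equivalent:

1. The plant has no hidden motion.
2. Every admissible OSNI controller (3) stabilizes the plant.
3. Some controller of the form (5) stabilizes the plant.

When they hold, the loop with (4) is exponentially stable, uniformly in $\sigma$.

**Proof.** Suppose statement 1 holds, and put $z=x-C^Tu$. Along relaxed solutions of the loop (2), (3),
$$\dot W=z^T\dot x+\dot{\tilde V}-y^T\dot u\le -z^TR(\lambda)z-\epsilon\|\dot u\|^2 .$$
If $W$ is constant, then $u\equiv\bar u$ and $z^TR(\lambda)z=0$ almost everywhere. By Assumptions I and II, $\tilde x$ and $y$ are constant. Thus $\dot z=A(\lambda)z$, and both $\|z\|$ and $Cz$ are constant. Statement 1 gives $z=0$, so $y=CC^T\bar u$. Assumption III gives $\bar u=0$, and hence $x=0$ and $\tilde x=0$. Lemma 1 now yields statement 2 and the final assertion.

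Statement 2 implies statement 3 because (4) is admissible.

It remains to show that a hidden motion $\phi$, with weights $\lambda$ and $\|\phi\|=1$, contradicts statement 3. Since $\|\phi\|$ is constant and $R(\lambda)\ge0$, we have $R(\lambda)\phi=0$ almost everywhere. Therefore
$$\dot\phi=-A(\lambda)^T\phi,\qquad C\dot\phi=0. \tag{6}$$
For any input and any switching signal, it follows that
$$\frac{d}{dt}\phi^Tx=\dot\phi^T(x-C^Tu)+\phi^T\dot x=\phi^T\big(A_\sigma-A(\lambda)\big)(x-C^Tu). \tag{7}$$
In other words, $\phi^Tx$ is conserved by the averaged plant, whatever the input.

Suppose (5) is stabilizing, and take $\delta$ from Definition 2 with $\varepsilon=1$. Fix an integer $k\ge0$. For all $\sigma$, the solutions starting in the $\delta$-ball stay in the unit ball, so they share a Lipschitz constant on $[k,k+1]$. The corresponding functions $\phi^TA_i(x-C^Tu)$ therefore share a modulus of continuity $\varpi_k$ on this interval.

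Divide $[k,k+1)$ into $m_k$ equal cells. In each cell, let $\sigma$ run through the modes in order, staying in mode $i$ for a time equal to the integral of $\lambda_i$ over that cell. If the functions $\phi^TA_i(x-C^Tu)$ were constant on a cell, the right side of (7) would integrate to zero there. Hence its integral over $[k,k+1]$ has modulus at most $2\varpi_k(1/m_k)$.

Choose $m_k$ so that this bound is at most $2^{-k-2}\delta$. This defines a switching signal. A solution with $x(0)=\delta\phi(0)$ and $\tilde x(0)=0$ then satisfies $\phi(k)^Tx(k)\ge\delta/2$ for all $k$, so it does not tend to zero. ∎

**Remark 1.** Consider the two-mode lossless plant $\dot x_1=\pm x_2$, $\dot x_2=\mp(x_1-u)$, $y=x_1$. If $y$ is constant on an interval, then $x_2=0$ and $u=y$ there. It follows that this plant and (4) satisfy all hypotheses of Corollary 1 in Shi et al. (2023). However, $J_1+J_2=0$, so every nonzero constant is a hidden motion. For the signal constructed above, the linear closed loop is not asymptotically stable. That corollary, and Theorem 3 of the same paper, therefore need a further hypothesis on the systems or on the switching signal. We do not use either result.

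Theorem 1 also settles local exponential stabilization of nonlinear plants with a nondegenerate storage function.

**Corollary 1.** Let (1) be switched NI with a common $C^2$ storage function whose Hessian at the origin is positive definite. Suppose $f_i$ and $h$ are $C^1$ and vanish at the origin. Then, in suitable coordinates, the linearization of (1) has the form (2).

If the linearization has no hidden motion, (4) makes the origin locally exponentially stable, uniformly in $\sigma$. Otherwise, no controller (5) with time-invariant $C^1$ maps vanishing at the origin does so.

**Proof.** Evaluate the NI inequality at $(\varepsilon x,\varepsilon u)$, divide by $\varepsilon^2$ and let $\varepsilon\to0$. This gives the NI inequality for the linearization, with the quadratic part of $V$ as storage function.

A switched system of finitely many $C^1$ vector fields vanishing at the origin is locally exponentially stable, uniformly in $\sigma$, if and only if its linearization is. Sufficiency follows from variation of constants and Gronwall's inequality. Necessity follows by differentiating the flow at the origin for fixed $\sigma$ and $t$. Theorem 1 now gives both conclusions. ∎

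## 4. The number of colocated pairs

In this section, we fix any $C\in\mathbb R^{p\times n}$ of rank $p\ge1$ and determine when hidden motions are absent for almost all $J=(J_1,\dots,J_N)\in\mathcal S^N$.

If $J(\lambda)$ is singular for some $\lambda\in\Delta$, the lossless plant has a constant hidden motion for every $C$. We therefore work in
$$\mathcal R=\{J\in\mathcal S^N:\det J(\lambda)\ne0\text{ for all }\lambda\in\Delta\}.$$
This set is open, and it is nonempty exactly when $n$ is even.

An *arc* of $J$ is a real analytic pair $(z,\lambda)$ on an open interval such that $\dot z=J(\lambda)z$, $\mathbf 1^T\lambda=1$ and $z$ is nonconstant. The signs of the $\lambda_i$ are unrestricted. In the spirit of Gauthier and Kupka (1996), we first replace measurable weights by analytic ones.

**Lemma 2.** Let $\mathcal A\subset\mathbb R^n$ be an affine subspace, let $S\subset\{1,\dots,N\}$, and let $z$ be a relaxed solution of $\dot z=J_\sigma z$ with weights $\lambda$. Suppose that, on a set $T$ of positive measure, $z\in\mathcal A$, $\dot z\ne0$ and $\lambda$ is supported in $S$. Then $J$ has an arc that lies in $\mathcal A$ and has weights supported in $S$.

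**Proof.** Among the embedded analytic submanifolds $M\subset\mathcal A$ for which $T_M=\{t\in T:z(t)\in M\}$ has positive measure, choose one of least dimension. By passing to a member of a countable cover, we may assume that $M$ is connected and is the zero set of an analytic submersion $\Psi$ on an open subset of $\mathbb R^n$.

At almost every $t\in T_M$, we have $D\Psi(z)\dot z=0$. At these times, $\lambda(t)$ solves the linear system
$$\sum_{i\in S}\mu_i=1,\qquad \sum_{i\in S}\mu_i\,D\Psi(z)J_iz=0. \tag{8}$$
The coefficient matrix and the augmented matrix of (8) are analytic on $M$. Both attain their maximal ranks outside the zero set of a nonzero analytic function. This zero set is covered by countably many analytic submanifolds of lower dimension. By minimality, $z(t)$ avoids it for almost all $t\in T_M$.

Choose such a time $t_0$ at which $\lambda(t_0)$ solves (8). The two ranks are equal at $z(t_0)$ and constant nearby. Hence (8) has a local analytic solution $\mu(z)$ on $M$ with $\mu(z(t_0))=\lambda(t_0)$. The analytic vector field $J(\mu(z))z$ is tangent to $M$ and nonzero at $z(t_0)$. Its integral curve is the required arc. ∎

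We use three facts about semialgebraic sets (Bochnak et al., 1998). Projection does not increase dimension. A set that projects into a set of dimension $a$, with fibers of dimension at most $b$, has dimension at most $a+b$. A set of less than full dimension has measure zero. Subspaces are represented by their orthogonal projections.

**Lemma 3.** If $p\ge N$, the set of $J\in\mathcal S^N$ having an arc with constant $Cz$ has measure zero.

**Proof.** Take such an arc. Let $E$ be the span of the vectors $\dot z(t)$, and put $d=\dim E$ and $k=n-d$. Since $E\subset\ker C$, we have $k\ge p$.

Write $z=\bar z+\eta$, where $\bar z\perp E$ is constant and $\eta(t)\in E$. The norm of $\eta$ is constant, and we scale it to one. Since $\eta$ is nonconstant, $d\ge2$. The span of $z$ is $F=E+\mathbb R\bar z$. Let $L\subset\mathbb R^N$ be the span of $\lambda$, and put $s=\dim L$. Define $e=d$ if $\bar z=0$, and $e=d+s$ otherwise.

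*Choice of a base time.* The coordinate functions of $\lambda$ and $z$ span spaces of analytic functions of dimensions $s$ and $\dim F$. Each space has a basis with distinct orders of vanishing at a given point. Products of basis elements then have at least $s+\dim F-1$ distinct orders. (This is the familiar linear analogue of the Cauchy–Davenport inequality.) Thus the curve $\lambda\otimes z$ spans a space of dimension at least $e$. By the Wronskian criterion, the vectors
$$(\lambda\otimes z)^{(l)}(t_0),\qquad 0\le l<e, \tag{9}$$
are linearly independent for all $t_0$ outside a discrete set.

Some coordinate $\eta_\nu$ is nonconstant. We may therefore choose $t_0$, outside any given closed discrete set, so that $\eta_\nu(t_0)$ is a rational number $q$. For given $E$, $\nu$ and $q$, the vector $\eta(t_0)$ lies in a hyperplane section of the unit sphere of $E$, which has dimension at most $d-2$. There are countably many choices of $(d,s,\nu,q)$, so we may fix one.

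*Conditions on $J$.* Put $\hat J_i=\Pi_FJ_i|_F$ and $\check J_i=\Pi_{F^\perp}J_i|_F$. These blocks and the remaining diagonal blocks are independent linear coordinates on $\mathcal S^N$. We regard $\check J$ as an arbitrary linear map $\mathbb R^N\otimes F\to F^\perp$. The arc satisfies
$$\dot z=\hat J(\lambda)z,\qquad \check J(\lambda\otimes z)=0. \tag{10}$$
By the first equation, the vectors (9) are polynomial functions of $\hat J$, $z(t_0)$ and the jet $\big(\lambda^{(l)}(t_0)\big)_{l<e}$. Given these data, the second equation imposes $e\dim F^\perp$ independent linear conditions on $\check J$.

We choose the subspaces and $z(t_0)$ first, then $\hat J$, then the jet, and finally the rest of $J$. In each case below, the admitted choices form a semialgebraic set of dimension at most $\dim\mathcal S^N-X$. Here the *excess* $X$ is the number of conditions on $J$ minus the number of auxiliary parameters. It suffices to prove that $X\ge1$.

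*Case 1: $\bar z=0$.* The subspace $E\subset\ker C$ contributes $d(k-p)$ parameters, $\eta(t_0)$ contributes $d-2$, and the jet contributes $(N-1)d$. There are $kd$ conditions, so
$$X_1=d(p-N)+2\ge2.$$

When $\bar z\ne0$, we have $\dim F^\perp=k-1$, and we include $L$ among the data. The choices of $E$, $\bar z$, $\eta(t_0)$ and $L$ contribute
$$P=d(k-p)+k+(d-2)+s(N-s)$$
parameters. Define the linear form $\ell_t(\mu)=\bar z^T\hat J(\mu)z(t)$ on $L$. It satisfies $\ell_t(\lambda(t))=\bar z^T\dot z(t)=0$.

*Case 2: $\bar z\neq0$, and $\ell_t\ne0$ for some $t$.* By analyticity, we may assume $\ell_{t_0}\ne0$. This form vanishes at $\lambda(t_0)$, whereas $\mathbf 1^T\lambda(t_0)=1$. Hence $\ell_{t_0}$ and $\mathbf 1^T$ are independent on $L$.

Differentiate $\mathbf 1^T\lambda=1$ and $\ell_t(\lambda)=0$ a total of $l$ times. This confines $\lambda^{(l)}(t_0)$ to an affine subspace of $L$ of dimension $s-2$, determined by the earlier choices. The jet therefore contributes $(s-2)e$ parameters. Using $k\ge p\ge N\ge s$, we obtain
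$$\begin{aligned}X_2&=(k-1)e-(s-2)e-P\\&=k(s-1)+d(p-s)+s+2-sN\\&\ge(d-1)(N-s)+2\ge2.\end{aligned}$$
This inequality holds for every $s$ with $1\le s\le N$.

*Case 3: $\bar z\neq0$, and $\ell_t=0$ for all $t$.* The jet now contributes at most $(s-1)e$ parameters. On the other hand, $\bar z^T\hat J(\mu)$ vanishes on $E$ for every $\mu\in L$. These are $sd$ independent linear conditions on $\hat J$. Hence
$$X_3=X_2-e+sd=X_2+(s-1)(d-1)-1\ge1. \qquad ∎$$

For the converse, we construct a hidden motion that survives all small perturbations of $J$.

**Lemma 4.** Suppose $n$ is even, $p\le n-2$ and $p\le N-1$. Then, for all $J$ in a nonempty open subset of $\mathcal R$, the lossless plant has a periodic hidden motion with $Cz=0$.

**Proof.** We may assume $N=p+1$, since further modes can be taken close to the first and left unused. After an orthogonal change of coordinates, $\ker C$ can be any prescribed subspace of codimension $p$.

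We give the proof for $p=2r+1$. For $p=2r$, delete the variables $y_0,w,v_0,\omega$ and their equations, and omit the coordinate change in the second step.

*The reference plant.* Use the coordinates
$$\zeta=b+ja\in\mathbb C,\qquad Y\in\mathbb C^r,\qquad (y_0,w)\in\mathbb R^2,\qquad \xi\in\mathbb C^m,$$
where $m\ge0$ makes the real dimension equal to $n$. This is possible because $n$ is even and $p\le n-2$. Let $\ker C=\{Y=0,\ y_0=0\}$. For $v=(U,v_0)\in\mathbb C^r\times\mathbb R\cong\mathbb R^p$, let $J^0[v]$ be the real matrix of the system
$$\begin{aligned}\dot\zeta&=j\zeta-U^*Y+v_0(jy_0-2w), &\dot Y&=jY+U\zeta,\\ \dot y_0&=w-v_0a,\qquad \dot w=-y_0+2v_0b, &\dot\xi&=\tfrac j2\xi .\end{aligned}\tag{11}$$
This system conserves the Euclidean norm, so $J^0[v]\in\mathcal S$. Also, $J^0[v]$ is affine in $v$, and $J^0[0]$ is nonsingular.

Choose a simplex in $\mathbb R^p$, with $0$ in its interior, on which $J^0[v]$ is nonsingular. Its $p+1$ vertices give a tuple $J^0\in\mathcal R$. Every nearby tuple $J$ lies in $\mathcal R$ and defines a family $J[v]$ by affine interpolation. We seek a small $v(t)$ and a nonzero curve $z(t)\in\ker C$ such that
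$$CJ[v]z=0,\qquad \dot z=\Pi_{\ker C}J[v]z. \tag{12}$$

*Reduction of the constraint.* We work in a narrow cone in $\ker C$ around $\{\zeta\ne0,\ w=0,\ \xi=0\}$. At $J^0$, the $Y$-component of $J[v]z$ is $U\zeta$. For $J$ near $J^0$, this component therefore vanishes exactly when
$$U=U_0(z)+v_0U_1(z).$$
Here $U_0$ and $U_1$ are smooth in $(z,J)$, homogeneous of degree zero in $z$, and zero at $J^0$.

After this substitution, the $y_0$-component is $\alpha(z)-v_0\beta(z)$. The functions $\alpha$ and $\beta$ are smooth in $(z,J)$ and homogeneous of degree one in $z$. At $J^0$, they equal $w$ and $a$. By the inverse function theorem along the circle $|\zeta|=1$, we may use $\alpha,\beta$ as coordinates in place of $w,a$ on a smaller cone. Put
$$b+j\beta=\rho e^{j\theta},\qquad \alpha=\rho\omega,\qquad \xi=\rho\psi .$$
The remaining constraint becomes $\omega=v_0\sin\theta$, which does not depend on $J$.

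By homogeneity, $\dot\theta$, $\dot\omega$, $\dot\psi$ and $\dot\rho/\rho$ are independent of $\rho$. At $J^0$, (11) gives
$$\dot\theta=1+2v_0\omega\sin\theta,\quad \dot\omega=2v_0(1+\omega^2)\cos\theta,\quad \dot\psi=\big(\tfrac j2+2v_0\omega\cos\theta\big)\psi .$$
For small $(\omega,\psi,v_0)$ and $J$ near $J^0$, we can take $\theta$ as the independent variable. Then (12) reduces to
$$(\omega',\psi')=\Phi(\theta,\omega,\psi,v_0;J),\qquad \omega=v_0\sin\theta. \tag{13}$$
The map $\Phi$ is smooth and $2\pi$-periodic in $\theta$. At $J^0$, it equals $(2v_0\cos\theta,\ j\psi/2)$ up to terms of order three in $(\omega,\psi,v_0)$.

*A periodic solution.* Let $\mathcal X$ be the Banach space of $2\pi$-periodic triples $(\omega,\psi,v_0)$ with $\omega,\psi$ Lipschitz, $v_0\in L^\infty$ and $\omega=v_0\sin\theta$ almost everywhere. The expression $(\omega',\psi')-\Phi$ defines a $C^1$ map from a neighborhood of $(0,J^0)$ in $\mathcal X\times\mathcal S^N$ to the periodic $L^\infty$ functions. It vanishes at $(0,J^0)$, where its derivative along $\mathcal X$ is
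$$(\omega,\psi,v_0)\mapsto\big(\omega'-2v_0\cos\theta,\ \psi'-\tfrac j2\psi\big). \tag{14}$$

We claim that (14) has a bounded right inverse. Its second component is invertible on periodic functions because $e^{j\pi}\ne1$. For the first component, let $f\in L^\infty$ be given. On each of the intervals $(0,\pi)$ and $(\pi,2\pi)$, with midpoint $\theta_c$, define
$$v_0(\theta)=\sin\theta\int_{\theta_c}^{\theta}\frac{f(\tau)}{\sin^2\tau}\,d\tau,\qquad \omega=v_0\sin\theta .$$
Then $|v_0|\le|\cos\theta|\,\|f\|_\infty$ and $\omega'=2v_0\cos\theta+f$. Since $\omega$ tends to zero at multiples of $\pi$, it extends to a periodic Lipschitz function. This proves the claim.

After composing with this right inverse, the implicit function theorem gives a periodic solution of (13) for every $J$ near $J^0$. The solution tends to zero in $\mathcal X$ as $J\to J^0$, so $v=(U,v_0)$ stays in the simplex. Integrating the equations for $t$ and $\rho$ gives a solution of (12) on $[0,\infty)$. It satisfies $\dot z=J[v]z$, so its norm is constant. Its direction is periodic, and hence so is $z$. ∎

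We can now state the main result.

**Theorem 2.** Let $n$ be even, and let $C$ be any $p\times n$ matrix of rank $p\ge1$.

1. Suppose $p\ge\min\{N,n-1\}$. Then there is an open subset of full measure in $\mathcal R$ such that, for every $J$ in it and all $R_i\ge0$, every admissible OSNI controller stabilizes (2) under arbitrary switching.
2. Suppose $p<\min\{N,n-1\}$. Then there is a nonempty open subset of $\mathcal R$ on which no controller (5) stabilizes the lossless plant under arbitrary switching.

**Proof.** Let $\mathcal B\subset\mathcal R$ be the set of tuples whose lossless plant has a hidden motion. Normalize these motions to unit norm. The limiting argument in the proof of Lemma 1, applied to a convergent sequence of tuples, shows that $\mathcal B$ is closed in $\mathcal R$. For $J\in\mathcal B$, a hidden motion has $\dot z=J(\lambda)z\ne0$ almost everywhere.

If $p\ge n-1$, such a motion would lie in the intersection of a sphere with an affine subspace of dimension at most one. It would then be constant, so $\mathcal B$ is empty. If $p\ge N$, apply Lemma 2 with $\mathcal A=z(0)+\ker C$ and $S=\{1,\dots,N\}$. Lemma 3 then shows that $\mathcal B$ has measure zero.

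A hidden motion of the plant with $A_i=J_i-R_i$ satisfies $R(\lambda)z=0$, so it is also a hidden motion of the lossless plant. Statement 1 therefore follows from Theorem 1 on $\mathcal R\setminus\mathcal B$. Statement 2 follows from Lemma 4 and Theorem 1. ∎

**Remark 2.** Only the lossless parts enter the count. Statement 1 remains valid after adding any finite number of modes whose skew-symmetric parts lie in the convex hull of $J_1,\dots,J_N$. In particular, one pair generically suffices when only the damping switches.

**Remark 3.** Statement 2 also restricts performance for lightly damped plants. Take $J$ and a hidden motion $z$ from Lemma 4, and let $R_i=\kappa I$ with $\kappa>0$. Since $Cz=0$, the function $\phi=e^{\kappa t}z$ satisfies (6). For any stabilizing controller (5), the proof of Theorem 1 then gives a switching signal and a nonzero solution with $\|x(k)\|\ge\frac12e^{-\kappa k}\|x(0)\|$ for all integers $k\ge0$. Such feedback cannot improve on the open-loop decay rate in the worst case.

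We finish with velocity feedback. For a lossless plant with $p=1$, we have $\dot y=CJ_\sigma x$. This signal can jump when the mode changes, so the law $u=-\gamma\dot y$ is not in general of the form (5). A velocity estimate produced by a filter of finite bandwidth is of that form.

**Theorem 3.** Let $n$ be even, let $N$ be arbitrary, and let $C$ be a nonzero row vector. There is an open subset of full measure in $\mathcal R$ on which, for every $\gamma>0$, the feedback $u=-\gamma\dot y$ makes the lossless plant exponentially stable, uniformly in $\sigma$.

**Proof.** Put $g=C^T$ and $b_i=J_ig\in g^\perp$. The closed loop is $\dot x=(J_\sigma-\gamma b_\sigma b_\sigma^T)x$. By Lemma 1 with $W=\|x\|^2$, it suffices to exclude relaxed solutions of unit norm. Such a solution satisfies
$$\lambda_i\,b_i^Tx=0\ \text{ for all } i,\qquad \dot x=J(\lambda)x, \tag{15}$$
almost everywhere. As before, the tuples admitting a unit solution of (15) form a closed subset of $\mathcal R$. We show that it has measure zero.

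The $b_i$ and the compressions of the $J_i$ to $g^\perp$ are independent linear coordinates on $\mathcal S^N$. After removing a null set, we may assume that every collection of at most $n-1$ of the $b_i$ is linearly independent.

On some set of positive measure, the support of $\lambda$ is a fixed set $S$, say of size $s$. Lemma 2 gives an arc $(z,\lambda)$, with weights supported in $S$, such that $b_i^Tz=0$ for $i\in S$. Then $g^T\dot z=-b(\lambda)^Tz=0$. After scaling, $z=cg+\eta$ with $c$ constant, $\eta\perp g$ and $\|\eta\|=1$.

Let $E$ be the span of $\eta$, of dimension $d\ge2$. Let $H$ be its orthogonal complement in $g^\perp$, of dimension $k=n-1-d$. The vectors $b_i$, $i\in S$, lie in the proper subspace $H$ of $g^\perp$. By our assumption on the $b_i$, they are independent. With $\hat J_i=\Pi_EJ_i|_E$ and $\check J_i=\Pi_HJ_i|_E$, the arc satisfies
$$\dot\eta=\hat J(\lambda)\eta,\qquad \check J(\lambda\otimes\eta)=-c\,b(\lambda).$$

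Now count as in Lemma 3 with $e=d$, choosing the $b_i$ first. The subspace $E$ is orthogonal to $g$ and to the $s$ vectors $b_i$, so it contributes $d(k-s)$ parameters. The scalar $c$ contributes one, $\eta(t_0)$ contributes $d-2$, and the jet contributes $(s-1)d$. There are $kd$ independent affine conditions on $\check J$. The excess is
$$kd-d(k-s)-1-(d-2)-(s-1)d=1 .$$
The exceptional set therefore has measure zero. ∎

## 5. Illustrative Example

In this section, we examine the smallest case of Lemma 4. Let $x=[a\ \ b\ \ y\ \ w]^T$, and consider the lossless plant with output $y$ and the two modes $J[1]$ and $J[-1]$, where
$$J[v]=\begin{bmatrix}0&1&v&0\\-1&0&0&-2v\\-v&0&0&1\\0&2v&-1&0\end{bmatrix}.$$
Since $\det J[v]=(1+2v^2)^2$, the pair of modes lies in $\mathcal R$. For constant $v\ne0$, a free motion with $y\equiv0$ satisfies successively $w=va$, $b=0$ and $a=0$. Each mode is thus observable and nonsingular. Taken alone, it is stabilized by every admissible OSNI controller.

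*One pair with position feedback.* Equal weights give $v=0$ and the hidden motion $z=[\sin t\ \ \cos t\ \ 0\ \ 0]^T$. By (7), sufficiently fast alternation nearly conserves $a\sin t+b\cos t$. No controller (5) stabilizes the plant. By the proof of Lemma 4, the same holds for all nearby lossless plants.

For most of these nearby plants, constant weights do not reveal the failure. An unobservable nonsingular matrix in $\mathcal S$ is specified by an invariant plane in $\ker C$ and two frequencies. Such matrices form a four-dimensional subset of the six-dimensional space $\mathcal S$, which almost every segment avoids. The pairs $J_i-C^TC$ then have only Hurwitz convex combinations, yet admit a nondecaying relaxed solution. This contradicts the conjecture in the preprint of Balde et al. (2012); we claim no priority for that observation.

*One pair with velocity feedback.* Consider a solution of (15). We use the fact that a Lipschitz function has zero derivative almost everywhere on its zero set. Where both weights are positive, $w-a=w+a=0$. Where $v=\pm1$, we have $w=va$, and differentiating twice gives $b=2vy$ and $a=0$ almost everywhere.

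Thus $a\equiv w\equiv0$. The equations $b+vy=0$ and $y=2vb$ then give $b=y=0$. By Lemma 1, $u=-\gamma\dot y$ stabilizes the plant exponentially under arbitrary switching.

*Two pairs with position feedback.* Add a colocated pair with output $a$. Along a hidden motion, $a$ and $y$ are constant, so $(b,w)=v(-y,a)$. The continuous curve $(b,w)$ therefore lies on a fixed line and has constant norm. It must be constant, which contradicts the nonsingularity of $J[v]$. By Theorem 1, every admissible OSNI controller now stabilizes the plant, including (4) with $0<\gamma<1$.

## 6. Conclusion

For switched linear NI plants with a common positive definite quadratic storage function, admissible OSNI controllers stabilize every plant that can be stabilized by a controller with a continuous, mode-independent output map. Among lossless plants with no singular convex combination of state matrices, generic stabilization by such controllers requires exactly $\min\{N,n-1\}$ colocated pairs, whereas exact velocity feedback requires one.

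The counts concern arbitrary switching and genericity in the full space of skew-symmetric matrices. Plants with additional structure may have other thresholds. For nonlinear plants, our conclusions are limited to local exponential stabilization.
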